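\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cond}[1]{\medskip\noindent{\bf Condition #1.}}

\begin{document}

\title{\bf A short proof of the convergence rates for matrix time series with known and latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of \citet{hui2024}: in a matrix factor model with a regression term, the loading matrices are estimated at the rate $p^{\delta_1}q^{\delta_2}T^{-1/2}$. The proof follows a single number, the relative Frobenius error of the autocovariances of the vectorized residuals. It uses one variance bound and the minimizing property of least squares, under the original moment and mixing conditions. The constant depends on the relative separation of the population eigenvalues, and two examples show that some such dependence is unavoidable. We also prove the rates for the coefficient matrix, the eigenvalues, the signal part and the loading spaces.
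\end{abstract}

\section{Introduction}
\noindent Panels of asset returns and economic indicators often arrive as one matrix per period, and factor models are a standard way to reduce their dimension. When the noise is white, the loadings can be recovered from autocovariances at nonzero lags. \citet{lam2011} and \citet{lam2012} developed this method for vector series, \citet{chang2015} added observed regressors, and \citet{wang2019} extended it to matrix series. \citet{hui2024} joined the last two extensions in the model
\begin{equation}\label{model}
Y_t=AX_t+RF_tC'+E_t,\qquad 1\le t\le T,
\end{equation}
with observed $X_t$ and latent $F_t$. They estimate $A$ by least squares and the loadings from the residuals. Their main result, Theorem 2, says that the first step costs nothing in the rate of the second. The version of November 2024 states its five theorems without proofs.

The closest proof known to us is that of \citet{wang2019}, for the model without $X_t$. It splits each of the $q^2$ cross-covariance blocks into a signal term, a noise term and two interaction terms, and bounds the four resulting sums. It then finds the order of the smallest positive population eigenvalue and applies a perturbation theorem for invariant subspaces. In \eqref{model} the residual has three components, so the same expansion has nine terms. \citet{chen2022} observed that the estimator consists of singular vectors of an unfolded autocovariance tensor, and obtained sharper rates for Gaussian noise without regressors. \citet{liu2026} obtained a sharper rate from regression residuals in the vector case, with independent sub-Gaussian errors. These two results do not cover the dependent noise with finitely many moments that is allowed here.

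We take the unfolding from \citet{chen2022} and use only the fact that it rearranges entries and so preserves the Frobenius norm. Measuring both the error and the signal in this norm shortens the argument in three places.
\begin{enumerate}
\item Signal and noise are never separated in the sample autocovariances. One variance bound is applied to their sum, and it serves for rows and columns at once.
\item The regression step needs no lagged cross-moments of $X_t$. Least squares does not increase the sum of squares, and one use of the Cauchy--Schwarz inequality then suffices.
\item The scale of the population eigenvalues is read from a trace.
\end{enumerate}
The tools themselves are standard. The variance bound rests on the covariance inequality of \citet{davydov1968}, in the vector form of \citet{dehling1982}. The eigenvector step is the argument of \citet{yu2015}, which we reproduce.

Sections 2 and 3 describe the model and the estimators. Section 4 lists the conditions and theorems, numbered as in \citet{hui2024}. Section 5 contains the proofs, Section 6 gives two examples on the eigenvalue condition, and Section 7 concludes. The rate for the signal part, which the main theorem does not use, is proved in the Appendix.

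\section{Model}
\noindent In \eqref{model}, $Y_t$ and $E_t$ are $p\times q$, $X_t$ is $m\times q$ and $F_t$ is $k\times r$. The matrices $A$, $R$ and $C$ are deterministic, and $R$ and $C$ have full column rank. Only their column spaces $\mathcal M(R)$ and $\mathcal M(C)$ are identified. Put
\[
L_t=RF_tC',\qquad S_t=AX_t+L_t,\qquad W_t=L_t+E_t,
\]
and let $w_t,x_t,f_t,e_t$ be the vectorizations of $W_t,X_t,F_t,E_t$.

The process $\{e_t\}$ is white noise with mean zero and covariance $\Sigma_e$, and is uncorrelated with the process $\{f_t\}$. For each $t$, $x_t$ is uncorrelated with $e_t$ and $f_t$. The latent factors have mean zero. This is explicit in \citet{wang2019} and implicit in the uncentered sample autocovariances of \citet{hui2024}. In particular $\E(W_tX_t')=0$, and for $h\ge1$,
\begin{equation}\label{gamma}
\Gamma_h:=\frac1{T-h}\sum_{t=1}^{T-h}\E(w_tw_{t+h}')=(C\otimes R)\,\Sigma_f(h)\,(C\otimes R)',
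\end{equation}
where $\Sigma_f(h)=(T-h)^{-1}\sum_{t=1}^{T-h}\Cov(f_t,f_{t+h})$.

\section{Estimation}
\noindent The least squares estimator and its residuals are
\[
\wh A=\Big(\sum_{t=1}^TY_tX_t'\Big)\Big(\sum_{t=1}^TX_tX_t'\Big)^{-1},\qquad
\wh W_t=Y_t-\wh AX_t,\qquad \wh w_t=\vc(\wh W_t).
\]
For a fixed $h_0\ge1$, let
\[
\wh\Gamma_h=\frac1{T-h}\sum_{t=1}^{T-h}\wh w_t\wh w_{t+h}',\qquad
\Gamma=(\Gamma_1,\dots,\Gamma_{h_0}),\qquad
\wh\Gamma=(\wh\Gamma_1,\dots,\wh\Gamma_{h_0}).
\]
Cut $\Gamma_h$ into $p\times p$ blocks $\Omega_{w,ij}(h)$. Block $(i,j)$ is the lag-$h$ cross-covariance of columns $i$ and $j$ of $W_t$. Placing all $h_0q^2$ blocks side by side gives a matrix $\Omega_1$ with $p$ rows, and
\[
M_1:=\sum_{h=1}^{h_0}\sum_{i,j=1}^q\Omega_{w,ij}(h)\Omega_{w,ij}(h)'=\Omega_1\Omega_1'.
\]
The same construction for $W_t'$ gives $M_2=\Omega_2\Omega_2'$, and the residuals give $\wh M_i=\wh\Omega_i\wh\Omega_i'$. Transposing $W_t$ only permutes the coordinates of $w_t$. Hence each $\Omega_i$ is a fixed rearrangement of the entries of $\Gamma$, and
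\begin{equation}\label{iso}
\|\Omega_i\|_F=\|\Gamma\|_F,\qquad \|\wh\Omega_i-\Omega_i\|_F=\|\wh\Gamma-\Gamma\|_F,\qquad i=1,2.
\end{equation}

Write $k_1=k$ and $k_2=r$. By \eqref{gamma}, the column spaces of $M_1$ and $M_2$ lie in $\mathcal M(R)$ and $\mathcal M(C)$, so $M_i$ has rank at most $k_i$. Let $\lambda_{i,j}$ and $\wh\lambda_{i,j}$ be the eigenvalues of $M_i$ and $\wh M_i$ in decreasing order. The columns of $Q_i$ and $\wh Q_i$ are orthonormal eigenvectors for the first $k_i$ of them. Eigenvectors are defined up to sign, and as usual each column of $\wh Q_i$ is taken to have a nonnegative inner product with the matching column of $Q_i$. With $\wh\Pi_i=\wh Q_i\wh Q_i'$, the estimated signal is
\[
\wh S_t=\wh AX_t+\wh\Pi_1\wh W_t\wh\Pi_2 .
\]

\section{Theoretical Properties}
\noindent Let $T,p,q\to\infty$ with $k,r,m,h_0$ fixed. The letter $c$ denotes positive constants that do not depend on $t,T,p,q$. The conditions are those of \citet{hui2024}.

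\cond{1} For some $\gamma>2$, $\sum_{l\ge1}\alpha(l)^{1-2/\gamma}\le c$. Here
\[
\alpha(l)=\sup_t\ \sup\big\{|P(G\cap H)-P(G)P(H)|:\ G\in\mathcal F_{-\infty}^t,\ H\in\mathcal F_{t+l}^\infty\big\},
\]
and $\mathcal F_a^b$ is generated by $(Y_t,X_t,F_t)$, $a\le t\le b$.

\cond{2} Every entry of $F_t$, $X_t$ and $E_t$ has absolute moment of order $2\gamma$ at most $c$.

\cond{3} For some $1\le h\le h_0$, $\Sigma_f(h)$ has rank $\max(k,r)$ and its nonzero singular values are of order one. Every row and every column of $F_t$ has a nonzero time-averaged autocovariance at this lag.

\cond{4} The matrices $P_t=\E(X_tX_t')$ are positive definite, and $T^{-1}\sum_{t=1}^TP_t-P\to0$ for a positive definite $P$ with $\lambda_{\min}(P)\asymp q$.

\cond{5} The entries of $\Sigma_e$ are bounded.

\cond{6} For some $\delta_1,\delta_2\in[0,1]$, the squared singular values of $R$ are of order $p^{1-\delta_1}$ and those of $C$ are of order $q^{1-\delta_2}$.

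\cond{7} $\lambda_{i,1}>\dots>\lambda_{i,k_i}>0$ for $i=1,2$.

\medskip
Under Condition 7, $Q_1$ and $Q_2$ span $\mathcal M(R)$ and $\mathcal M(C)$. The matrices $M_i$ change with $(T,p,q)$, so we record the margins by which the condition holds:
\[
g=\min_{i=1,2}\ \min_{j\le k_i}\frac{\lambda_{i,j}-\lambda_{i,j+1}}{\lambda_{i,1}},\qquad
g_0=\min_{i=1,2}\frac{\lambda_{i,k_i}}{\lambda_{i,1}}\ \ge\ g .
\]
Condition 7 says exactly that $g>0$. We say that it holds \emph{uniformly} if $g\ge c$. \citet{hui2024} state the rates below with no mention of $g$ or $g_0$, which amounts to this uniform reading. Section 6 shows that their Theorems 2 and 5 are false if the margins are left unrestricted.

\begin{theorem}\label{T1}
Under Conditions 1, 2, 4 and 6, $\|\wh A-A\|_F=O_p(p^{1/2}T^{-1/2})$.
\end{theorem}

\begin{theorem}[Main theorem]\label{T2}
Assume Conditions 1--7 and $p^{\delta_1}q^{\delta_2}T^{-1/2}=o(1)$. Then
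\[
\|\wh Q_i-Q_i\|_2=O_p\big(g^{-1}p^{\delta_1}q^{\delta_2}T^{-1/2}\big),\qquad i=1,2.
\]
In particular, the rate is $p^{\delta_1}q^{\delta_2}T^{-1/2}$ when Condition 7 holds uniformly.
\end{theorem}

Theorem \ref{T2} requires no stationarity of the factors, no independence and no bound on $\|\Sigma_e\|_2$. It also allows $p/T\to\infty$, in which case $\wh A$ need not be consistent. From Condition 3 the proof uses only that $\|\Sigma_f(h)\|_2\ge c$ at one lag.

\begin{theorem}\label{T3}
Assume Conditions 1--7 and $p^{\delta_1}q^{\delta_2}T^{-1/2}=o(1)$. For $i=1,2$,
\[
\max_{j\le k_i}|\wh\lambda_{i,j}-\lambda_{i,j}|=O_p(p^{2-\delta_1}q^{2-\delta_2}T^{-1/2}),\qquad
\max_{j>k_i}\wh\lambda_{i,j}=O_p(p^2q^2T^{-1}).
\]
\end{theorem}

\begin{theorem}\label{T4}
If in addition $g_0\ge c$ and $\|\Sigma_e\|_2$ is bounded, then for each $t$,
\[
(pq)^{-1/2}\|\wh S_t-S_t\|_2=O_p\big(p^{\delta_1/2}q^{\delta_2/2}T^{-1/2}+(pq)^{-1/2}\big).
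\]
\end{theorem}

The last result concerns the distance $\mathcal D(\wh Q_i,Q_i)=\{1-k_i^{-1}\tr(\wh\Pi_iQ_iQ_i')\}^{1/2}$ between the estimated and the true loading space.

\begin{theorem}\label{T5}
Assume Conditions 1--7 and $p^{\delta_1}q^{\delta_2}T^{-1/2}=o(1)$. Then
\[
\mathcal D(\wh Q_i,Q_i)=O_p\big(g_0^{-1}p^{\delta_1}q^{\delta_2}T^{-1/2}\big),\qquad i=1,2.
\]
\end{theorem}

\noindent{\bf Remark 1:} The bound $g_0\ge c$ is automatic when the $\Sigma_f(h)$ do not depend on $(T,p,q)$, as for a fixed stationary factor process. Indeed,
\[
\vc(L_{t+h})'\otimes L_t=R\,(f_{t+h}'\otimes F_t)\,(C\otimes R\otimes C)'.
\]
Taking expectations and averaging over $t$ gives $\Omega_1=R\,\Phi\,(I_{h_0}\otimes C\otimes R\otimes C)'$ up to the order of the columns, where $\Phi$ is a fixed matrix formed from the entries of the $\Sigma_f(h)$. By Condition 6, $\lambda_{1,k}/\lambda_{1,1}\asymp\sigma_k^2(\Phi)/\sigma_1^2(\Phi)$, which is a positive constant by Condition 7. The same applies to $M_2$.

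\section{Proofs}
\noindent Write $\|\xi\|_{(a)}=(\E\|\xi\|_F^a)^{1/a}$ and $\langle\xi,\zeta\rangle=\tr(\xi'\zeta)$ for random matrices, and put
\[
s=p^{1-\delta_1}q^{1-\delta_2}\in[1,pq],\qquad \eta=p^{\delta_1}q^{\delta_2}T^{-1/2}=\frac{pq}{s\sqrt T}.
\]
Conditions 2 and 6 and Minkowski's inequality give
\begin{equation}\label{mom}
\|X_t\|_{(2\gamma)}\le c\sqrt q,\qquad \|L_t\|_{(2\gamma)}\le c\sqrt s,\qquad
\|E_t\|_{(2\gamma)}+\|W_t\|_{(2\gamma)}\le c\sqrt{pq}.
\end{equation}

We use two classical inequalities. Weyl's inequality says that a perturbation moves each ordered singular value of a matrix, and each ordered eigenvalue in the symmetric case, by at most its spectral norm. The covariance inequality \citep{davydov1968,dehling1982} says that if $\xi$ is $\mathcal F_{-\infty}^t$-measurable and $\zeta$ is $\mathcal F_{t+l}^\infty$-measurable, then
\begin{equation}\label{dav}
|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le c\,\alpha(l)^{1-2/\gamma}\|\xi\|_{(\gamma)}\|\zeta\|_{(\gamma)},
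\end{equation}
with $c$ independent of the dimension.\footnote{This follows from the scalar case. Let $Z$ be an independent matrix of independent $N(0,1)$ entries. The left side equals $|\E\Cov(\langle\xi,Z\rangle,\langle\zeta,Z\rangle\mid Z)|$. Apply the scalar inequality given $Z$, then H\"older's inequality and $\E|\langle\xi,Z\rangle|^\gamma=\E|N(0,1)|^\gamma\,\E\|\xi\|_F^\gamma$.}

\begin{lemma}\label{L1}
Let $\xi_t$ be $\mathcal F_t^{t+h_0}$-measurable with $\|\xi_t\|_{(\gamma)}\le B$. Under Condition 1, for every finite set $I$ of times,
\[
\Big\|\sum_{t\in I}(\xi_t-\E\xi_t)\Big\|_{(2)}\le cB\sqrt{|I|}.
\]
\end{lemma}

\begin{proof}
Expand the square. A pair $(t,u)$ contributes at most $B^2$ if $|t-u|\le h_0$, and otherwise at most $cB^2\alpha(|t-u|-h_0)^{1-2/\gamma}$ by \eqref{dav}. For each $t$, the sum over $u$ is at most $cB^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
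By \eqref{mom} and H\"older's inequality, Lemma \ref{L1} applies to the centered matrices $W_tX_t'$ with $B=cq\sqrt p$, and to $X_tX_t'$ with $B=cq$. Thus
\[
\Big\|\sum_tW_tX_t'\Big\|_F=O_p(q\sqrt{pT}),\qquad \Big\|\sum_t(X_tX_t'-P_t)\Big\|_F=O_p(q\sqrt T).
\]
By the second bound and Condition 4, $\lambda_{\min}(\sum_tX_tX_t')\ge cqT$ with probability tending to one. Now use $\wh A-A=(\sum_tW_tX_t')(\sum_tX_tX_t')^{-1}$.
\end{proof}

The next lemma says that the relative error of $\wh\Gamma$ is $O_p(\eta)$.

\begin{lemma}\label{L2}
Under Conditions 1--4 and 6, $\|\Gamma\|_F\asymp s$ and $\|\wh\Gamma-\Gamma\|_F=O_p(s\eta)$.
\end{lemma}

\begin{proof}
All $kr$ singular values of $C\otimes R$ are of order $\sqrt s$, so $\|\Gamma_h\|_F\asymp s\|\Sigma_f(h)\|_F$ by \eqref{gamma}. The norm $\|\Sigma_f(h)\|_F$ is bounded above at every lag by Condition 2, and below at one lag by Condition 3. This proves the first claim.

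Let $\wt\Gamma_h=(T-h)^{-1}\sum_{t=1}^{T-h}w_tw_{t+h}'$. Lemma \ref{L1} with $B=cpq$ gives $\|\wt\Gamma_h-\Gamma_h\|_F=O_p(pq/\sqrt T)$. The minimizing property of $\wh A$ and Theorem \ref{T1} give, respectively,
\begin{gather*}
\sum_t\|\wh w_t\|^2\le\sum_t\|w_t\|^2=O_p(pqT),\\
\sum_t\|\wh w_t-w_t\|^2\le\|\wh A-A\|_F^2\sum_t\|X_t\|_F^2=O_p(pq).
\end{gather*}
Since $\wh w_t\wh w_{t+h}'-w_tw_{t+h}'=(\wh w_t-w_t)\wh w_{t+h}'+w_t(\wh w_{t+h}-w_{t+h})'$, the Cauchy--Schwarz inequality yields
\[
\|\wh\Gamma_h-\wt\Gamma_h\|_F\le\frac2{T-h}\Big(\sum_t\|\wh w_t-w_t\|^2\Big)^{1/2}\Big(\sum_t\|w_t\|^2\Big)^{1/2}=O_p(pq/\sqrt T).
\]
As $pq/\sqrt T=s\eta$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $i$ and drop it from matrices and eigenvalues. The matrix $M$ has rank at most $k_i$ and trace $\|\Omega\|_F^2$. Hence \eqref{iso}, Lemma \ref{L2} and $\eta=o(1)$ give
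\begin{equation}\label{key}
\lambda_1\asymp s^2,\qquad
\|\wh M-M\|_2\le\|\wh\Omega-\Omega\|_F\big(2\|\Omega\|_F+\|\wh\Omega-\Omega\|_F\big)=O_p(s^2\eta).
\end{equation}
Let $v$ and $\wh v$ be the $j$th columns of $Q$ and $\wh Q$, and let $\theta\in[0,\pi/2]$ be the angle between them. Every other eigenvalue of $M$ is at distance at least $g\lambda_1$ from $\lambda_j$. Expanding $\wh v$ in an eigenbasis of $M$, and then using Weyl's inequality, we obtain
\[
g\lambda_1\sin\theta\le\|(M-\lambda_jI)\wh v\|=\|(M-\wh M)\wh v+(\wh\lambda_j-\lambda_j)\wh v\|\le2\|\wh M-M\|_2 .
\]
By \eqref{key}, $\|\wh v-v\|\le\sqrt2\sin\theta=O_p(\eta/g)$. Summing over the $k_i$ columns proves the theorem.
\end{proof}

The proof of the main theorem is now complete. Two more theorems follow from the same bounds.

\begin{proof}[Proof of Theorem \ref{T3}]
The first claim is \eqref{key} with Weyl's inequality. For $j>k_i$ the $j$th singular value of $\Omega$ is zero, so $\wh\lambda_j\le\|\wh\Omega-\Omega\|_F^2=O_p(s^2\eta^2)=O_p(p^2q^2/T)$.
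\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
We have $\|(I-\wh\Pi)\wh M\|_2=\wh\lambda_{k_i+1}\le\|\wh M-M\|_2$. Since $Q=MQ\operatorname{diag}(\lambda_1,\dots,\lambda_{k_i})^{-1}$, it follows that
\begin{equation}\label{space}
\|(I-\wh\Pi)Q\|_2\le\lambda_{k_i}^{-1}\|(I-\wh\Pi)M\|_2\le2\lambda_{k_i}^{-1}\|\wh M-M\|_2=O_p(\eta/g_0).
\end{equation}
Finally, $\mathcal D(\wh Q,Q)=k_i^{-1/2}\|(I-\wh\Pi)Q\|_F\le\|(I-\wh\Pi)Q\|_2$.
\end{proof}

\section{Examples}
\noindent The following two-point arguments show why Condition 7 has to be read uniformly. Take $m=h_0=1$, $A=0$ and $\delta_1=\delta_2=0$. Let all entries of $\{X_t\}$ and $\{E_t\}$ be independent $N(0,1)$. Let $a_t$ and $b_t$ be centered Gaussian MA(1) series with variance 2 and lag-one autocovariance 1, independent of each other and of the rest. Fix orthonormal vectors $u_1,u_2,u_3\in\mathbb R^p$ and $z_1,z_2\in\mathbb R^q$.

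Each example consists of two models that satisfy Conditions 1--7 for small $\epsilon>0$ and give the same law to the data at $\epsilon=0$. For fixed $(T,p,q)$ the data are Gaussian, with a nonsingular covariance that is continuous in $\epsilon$. We may therefore let $\epsilon\downarrow0$ so fast with $(T,p,q)$ that the total variation distance between the two models tends to zero. No estimator is then consistent under both for a parameter whose two values stay apart.

\medskip\noindent{\bf Example 1} ($g\to0$, $g_0\to1$). Let $F_t=(a_t,b_t)'$ and $C=\sqrt q\,z_1$. Let $R$ be either $\sqrt p\,((1+\epsilon)u_1,u_2)$ or $\sqrt p\,(u_1,(1+\epsilon)u_2)$. Then $\Sigma_f(1)=I_2$, $M_2$ has rank one, and $M_1=q^2(RR')^2$ has two distinct positive eigenvalues. The first column of $Q_1$ is $\pm u_1$ in one model and $\pm u_2$ in the other. So $g^{-1}$ cannot be deleted from Theorem \ref{T2}.

\medskip\noindent{\bf Example 2} ($g_0\to0$). For $l=2$ or $l=3$, let
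\[
F_t=\begin{pmatrix}a_t&b_t\\(1+\epsilon)a_t&b_t\end{pmatrix},\qquad
R=\sqrt p\,(u_1+u_l,\ u_1-u_l),\qquad C=\sqrt q\,(2z_1,\ z_2).
\]
The nonzero singular values of $\Sigma_f(1)$ are $2$ and $1+(1+\epsilon)^2$, and every entry of $F_t$ has lag-one autocovariance at least 1. Thus Condition 3 holds with constants free of $\epsilon$. With $\beta_1=2R(1,1+\epsilon)'$ and $\beta_2=R(1,1)'$,
\[
M_1=q^2\sum_{j=1}^2\|\beta_j\|^2\beta_j\beta_j',\qquad M_2=q^2\sum_{j=1}^2\|\beta_j\|^4z_jz_j'.
\]
Both have two distinct positive eigenvalues for small $\epsilon>0$. At $\epsilon=0$ the data do not depend on $l$, whereas $\mathcal M(R)$ is spanned by $u_1$ and $u_l$. So $g_0^{-1}$ cannot be deleted from Theorem \ref{T5}, and $g_0\ge c$ does not follow from Conditions 1--7 in general.

\section{Conclusion}
\noindent The loading rate in model \eqref{model} is the ratio of two Frobenius norms. The residual autocovariances have error $O_p(pqT^{-1/2})$, and the population autocovariances have size $p^{1-\delta_1}q^{1-\delta_2}$. Neither norm changes when the entries are rearranged, so one calculation gives the rates for both loading matrices, their eigenvalues and their column spaces.

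\appendix
\section*{Appendix: Proof of Theorem \ref{T4}}
\noindent The additional difficulty here is that $\wh Q_1$ and $\wh Q_2$ depend on $E_t$. We handle it by removing the observations close to time $t$, a device used in factor analysis by \citet{barigozzi2020} and \citet{choi2024}.

The claim is that $\|\wh S_t-S_t\|_2=O_p(1+\eta\sqrt s)$. With $D=\wh A-A$,
\[
\wh S_t-S_t=(DX_t-\wh\Pi_1DX_t\wh\Pi_2)+(\wh\Pi_1L_t\wh\Pi_2-L_t)+\wh\Pi_1E_t\wh\Pi_2 .
\]
The first term is $O_p(\sqrt{pq/T})$ by Theorem \ref{T1}, and $\sqrt{pq/T}\le\eta\sqrt s$. The second is $O_p(\eta\sqrt s)$ by \eqref{mom} and \eqref{space}, because $L_t=Q_1Q_1'L_tQ_2Q_2'$. By the singular value decompositions of $\wh\Omega_1$ and $\wh\Omega_2$, the third has norm at most $(\wh\lambda_{1,k}\wh\lambda_{2,r})^{-1/2}\|\wh\Omega_1'E_t\wh\Omega_2\|_F$. The first factor is $O_p(s^{-2})$ by \eqref{key} and $g_0\ge c$. It remains to show that
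\begin{equation}\label{goal}
\|\wh\Omega_1'E_t\wh\Omega_2\|_F=O_p\big(s^2(1+\eta\sqrt s)\big).
\end{equation}

\medskip\noindent{\bf Step 1: Past, future and remainder.} Put $b=\lceil pq/s\rceil$ and $\nu=\sqrt{pqs/T}\le s\eta$. Recall that $\wt\Gamma_h-\Gamma_h$ is a sum over $u$ of the centered terms $w_uw_{u+h}'/(T-h)$. For all $h$, collect the terms with $u+h\le t-b$ in $\Gamma^-$ and those with $u\ge t+b$ in $\Gamma^+$. We claim that
\begin{equation}\label{split}
\wh\Gamma=\Gamma+\Gamma^-+\Gamma^++N,\qquad \|\Gamma^\pm\|_F=O_p(s\eta),\qquad \|N\|_F=O_p(\nu).
\end{equation}
Lemma \ref{L1} gives the bound on $\Gamma^\pm$. It also shows that the omitted terms, at most $2b+h_0$ for each lag, contribute $O_p(pq\sqrt b/T)=O_p(\nu\eta)$ to $N$.

The rest of $N$ consists of the blocks $\wh\Gamma_h-\wt\Gamma_h$. We have $\wh w_u=w_u-(I_q\otimes D)x_u$, with $\|I_q\otimes D\|_2=O_p(\sqrt{p/T})$. Since $\|\Sigma_e\|_2$ is bounded, $\|\E(w_uw_u')\|_2\le cs$. By the Cauchy--Schwarz inequality, each of the $mq$ columns of $\E(w_ux_{u\pm h}')$ then has norm at most $c\sqrt s$. By Lemma \ref{L1}, the sample means of $w_ux_{u+h}'$ and $x_uw_{u+h}'$ have Frobenius norm $O_p(\sqrt{sq}+q\sqrt{p/T})$. That of $x_ux_{u+h}'$ is $O_p(q)$. Therefore $\|\wh\Gamma_h-\wt\Gamma_h\|_F=O_p(\nu+pq/T)$. As $pq/T\le\nu\eta$, this proves \eqref{split}.

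\medskip\noindent{\bf Step 2: Decoupling.} Let $U$ and $V$ be random matrices with $p$ and $q$ rows and with Frobenius norm at most one. Suppose that each is measurable with respect to $\mathcal F_{-\infty}^{t-b}$ or $\mathcal F_{t+b}^\infty$. We have
\[
\|U'E_tV\|_F^2=\langle VV'\otimes UU',e_te_t'\rangle=\langle UU',E_tVV'E_t'\rangle=\langle VV',E_t'UU'E_t\rangle .
\]
Take expectations. If $U$ and $V$ are on the same side of $t$, apply \eqref{dav} to the first form to replace $VV'\otimes UU'$ by its mean. If they are on opposite sides, apply it to the second form to replace $UU'$ by its mean, and then to the third form to replace $VV'$ by its mean. Since $\alpha$ is nonincreasing, Condition 1 gives $\alpha(b)^{1-2/\gamma}\le c/b$. Each replacement therefore costs at most $c\|E_t\|_{(2\gamma)}^2/b\le cs$.

What remains is $\tr(K\Sigma_e)$ for a positive semidefinite $K$ of trace at most one, and this is at most $\|\Sigma_e\|_2$. Hence $\|U'E_tV\|_F=O_p(\sqrt s)$. For deterministic $U$ and $V$ no replacement is needed, and the bound is $O_p(1)$.

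\medskip\noindent{\bf Step 3: Assembly.} Rearranging \eqref{split} splits each $\wh\Omega_i$ into four pieces with the same Frobenius norms, all $O_p(s)$. Expand $\wh\Omega_1'E_t\wh\Omega_2$ accordingly. By \eqref{mom}, the terms involving $N$ are $O_p(\nu\sqrt{pq}\,s)=O_p(s^2\eta\sqrt s)$. For the other terms, divide each nonzero piece by its Frobenius norm and apply Step 2. The term $\Omega_1'E_t\Omega_2$ is $O_p(s^2)$. Every remaining term involves $\Gamma^-$ or $\Gamma^+$ and is $O_p(s^2\eta\sqrt s)$. This proves \eqref{goal}. \qed

\end{document}
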